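# On the Learning Dynamics of Deep Max-Pooling Convolutional Neural Networks: SGD Erases the Clutter and Keeps One Key Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Zhang and Zhu showed that stochastic gradient descent (SGD) turns the filters of a two-layer max-pooling CNN into the key patterns that determine the label. They asked whether deep CNNs have a similar bias. We answer this question for ReLU networks of any depth that end in global max pooling and a linear output. All layers are trained jointly on their loss, from the standard Gaussian initialization. For every bounded, label-independent clutter distribution orthogonal to the key patterns, SGD removes the clutter from the filters and separates the classes perfectly. For two key patterns at a right or obtuse angle and $1\times1$ upper kernels, we determine the limit exactly, and here depth changes the bias. With three or more layers, and a learning rate held constant long enough before it decays, SGD converges to a global optimum. That optimum detects only one of the two patterns and can be pruned to one channel per layer. We also show that a single nonlinear layer after the pooling can destroy the bias.

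## 1 Introduction

A convolutional network is told only the label of an image, yet its channels often become detectors of the object that the label names [3]. Yu, Zhang and Zhu [1] proposed a model of this phenomenon, in which each image hides a key pattern among uninformative patches. They proved that the dominant filters of a two-layer max-pooling CNN align with the key patterns, and left deep CNNs open.

Their proof follows one filter at a time. This is possible because the output weights are fixed and the loss is linear. In a deep network the filters share signed upper layers, so the direction in which a filter is pushed can change with the input and over time. The objective is also nonsmooth, and SGD ends up exactly on its kinks.

We keep their loss and train all layers together. We obtain the following results.

- **The bias holds at every depth** (Theorem 1). The first-layer filters converge to the subspace of the key patterns, and a threshold on the output has accuracy 1. The clutter may be structured, dependent across locations and much stronger than the key patterns.
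- **Every layer learns the key patterns** (Theorem 2). With $1\times1$ upper kernels and two key patterns at a right or obtuse angle, every surviving channel becomes a matched filter for a single pattern.
- **Depth makes the patterns compete** (Theorem 3). In the same setting, with three or more layers, SGD reaches a global optimum and loses one pattern. The two-layer network of [1] learns both.
- **Depth after the pooling behaves differently** (Proposition 2). It can keep the clutter in the filters forever.

Two observations drive the proofs. First, at a critical point each output weight has the sign of the class whose key pattern excites that channel more. Clutter wins the max pooling less often in that class, so its net effect is never rewarded, whatever the lower layers compute. Second, a small fluctuation in the frequency of the labels is enough to push SGD off every non-optimal limit.

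### 1.1 Related Works

**Learning dynamics of shallow CNNs.** Brutzkus and Globerson [2] analyze layerwise training of one convolutional layer with max pooling, with clutter drawn from an orthonormal dictionary. The works [5, 6, 7] study how two-layer CNNs with sum pooling separate signal from noise.

**Feature learning in deep networks.** Ren et al. [8] learn hierarchical data with deep CNNs trained layer by layer. Tsikouras et al. [9] show at any depth that the first layer ignores irrelevant directions at second-order stationary points. They assume Gaussian inputs, smoothness and weight decay.

Our objective is the neural correlation function of Kumar and Haupt [10], the closest work on deep networks. For homogeneous networks with locally Lipschitz gradients, they show that it governs early training from small initialization. They also give conditions for its critical points to have rank one, and ask why training selects low-rank points. Bantzis et al. [11] prove a low-rank bias for its maximizers in deep ReLU networks. Theorems 2 and 3 identify all positive critical points for our data and prove that SGD selects rank one.

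**Nonsmooth stochastic approximation.** Lemmas 1–4 adapt the methods of [13, 14, 15], and Proposition 1 uses the usual wide-network limit [20]. The standard saddle-avoidance theorems assume smoothness [16], or weak convexity or similar regularity together with sufficiently exciting noise [17, 18]. They do not cover our objective. We instead use a change of measure, as in large deviation theory [19].

## 2 Problem Setup

### 2.1 Data Distribution and Network Architecture

**Binary classification task.** An image is a list $x=(x_1,\dots,x_k)$ of *windows*, the receptive fields of the last convolutional layer. Each window is an array of *patches* in $\mathbb R^d$, the inputs of the first-layer filters.

**Definition 1 (The Key-Pattern Distribution $\mathcal D$).** Let $\mathcal S\subseteq\mathbb R^d$ be a subspace, and let $\Pi$ be the orthogonal projection onto $\mathcal S^\perp$. Each label has a fixed list of $r\ge1$ *key windows* whose patches lie in $\mathcal S$. A sample $(x,y)$ is drawn as follows.

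(1) The label $y$ is uniform on $\{-1,1\}$.

(2) Independently of $y$, a list $\xi$ of $k-r\ge1$ *clutter windows* is drawn from an arbitrary bounded distribution. All its patches lie in $\mathcal S^\perp$.

(3) The image consists of $\xi$ and the key windows of $y$, in any order.

This includes the clean and multi-pattern distributions of [1] and the distribution of [2]. Note that no window contains both key and clutter patches.

**CNN architecture.** Let $L\ge2$ and $\sigma(z)=\max\{z,0\}$. A *trunk* $h$ maps a window to a vector of channels through $L-1$ bias-free convolutional layers $W_1,\dots,W_{L-1}$. Each layer is followed by $\sigma$ and optionally by local max pooling. Kernel sizes and strides are arbitrary. With $\theta=(W_1,\dots,W_{L-1},a)$, the network is
$$F(x;\theta)=\sum_j a_j\max_{u\in[k]}h_j(x_u).$$
We assume that the layout can distinguish the classes: for some widths and weights, some channel has different maxima on the two lists of key windows.

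**Definition 2 (The Pointwise Setting).** Each window is one patch, so all layers after the first have $1\times1$ kernels, as in [4]. Each class has one key pattern, with $\|p_+\|=\|p_-\|=1$ and $\rho=\langle p_+,p_-\rangle\le0$. The depth is $L\ge3$.

These are the angles treated in Theorem 1(1)–(2) of [1].

### 2.2 Learning Process

As in [1], the loss is $-yF(x;\theta)$, so training maximizes
$$G(\theta)=\mathbb E_{\mathcal D}[yF(x;\theta)].$$
Since $F$ is homogeneous of degree $L$, only the direction of $\theta$ matters. We run SGD with batch size one on the unit sphere:
$$\theta_{t+1}=\frac{\theta_t+\eta_ty_tg_t}{\|\theta_t+\eta_ty_tg_t\|}.$$
Here $g_t$ is the back-propagated gradient of $F$ on a fresh sample, with ties broken by any measurable rule. Equivalently, $\theta_t$ is the direction of unnormalized SGD with learning rate $\eta_t\|\theta\|^{2-L}$. No noise is added.

A deterministic schedule is **$c$-small** if
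$$\sum_t\eta_t=\infty,\qquad \eta_t\log t\to0,\qquad 0<\eta_t\le \frac{c}{\log(t+3)}.$$
An example is $\eta_t=c/(t+3)$.

A starting point is **viable** if there is a time at which every gradient flow of $G$ on the sphere from that point has $G>0$. The Appendix defines the flow precisely.

**Proposition 1 (Initialization).**

(1) At any widths, every point with $G>0$ is viable.

(2) Let all hidden layers have width $n$. Draw all weights independently from $N(0,2/\text{fan-in})$ [21] and normalize $\theta$. The result is viable with probability tending to 1 as $n\to\infty$.

## 3 Main Results

We first train on $\mathcal D$ itself, and then on finite samples and noisy data. Throughout, $\theta_0$ is a fixed viable point. Constants may depend on $\theta_0$, the architecture and $\mathcal D$. The proofs are in the Appendix.

### 3.1 Learning with Population Loss

**Theorem 1 (SGD Erases the Clutter at Every Depth).** For every $\delta>0$ there is $c>0$ such that, under any $c$-small schedule, the following hold with probability at least $1-\delta$.

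(1) $\|W_1^{(t)}\Pi\|\to0$, while $\liminf_t\|W_1^{(t)}\|>0$.

(2) $G(\theta_t)$ converges to some $G_\infty>0$. For all large $t$, every positive image scores at least $G_\infty$ more than every negative image, so a threshold has accuracy 1. The same holds if the test clutter comes from any other bounded distribution with patches in $\mathcal S^\perp$.

Theorem 1 covers tasks that need the upper layers. For example, let the two key windows be $(q_1,q_2)$ and $(q_2,q_1)$. The network of [1], with filters of one patch, is then at chance. A second layer of kernel size two distinguishes the classes.

In the pointwise setting we can describe all the layers.

**Definition 3 (Towers).** Let $s\in\{+,-\}$ and $\kappa>0$, and let $u_1,\dots,u_{L-1}$ be unit vectors with nonnegative entries. The corresponding *$s$-tower* is
$$W_1=\kappa u_1p_s^\top,\qquad W_\ell=\kappa u_\ell u_{\ell-1}^\top\quad(2\le\ell<L),\qquad a=s\kappa u_{L-1}.$$
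A *one-pattern network* is a tower with $\kappa=L^{-1/2}$. A *two-pattern network* is the sum of a $+$tower and a $-$tower on disjoint channels, both with $\kappa=(2L)^{-1/2}$.

On every input, an $s$-tower computes $s\kappa^L\max_u\sigma(\langle p_s,x_u\rangle)$. One-pattern and two-pattern networks therefore have correlations
$$G_1=\tfrac12L^{-L/2}\qquad\text{and}\qquad G_2=(2L)^{-L/2}<G_1.$$

**Theorem 2 (Every Layer Learns the Key Patterns).** In the pointwise setting:

(1) Every critical point of $G$ on the sphere with $G>0$ is a one-pattern or a two-pattern network. The global maximizers are exactly the one-pattern networks.

(2) Under the conditions of Theorem 1, with probability at least $1-\delta$, the distance from $\theta_t$ to the set of one-pattern and two-pattern networks tends to zero.

**Theorem 3 (SGD Finds a Global Optimum and Keeps One Pattern).** In the pointwise setting, fix $\delta>0$. Let $c$ be sufficiently small, and then let $N$ be sufficiently large. Use any $c$-small schedule whose first $N$ steps equal $c/\log(N+3)$. With probability at least $1-\delta$:

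(1) $\theta_t$ converges to the set of global maximizers of $G$ on the sphere.

(2) There is a random sign $s$ such that, for every input $x$,
$$F(x;\theta_t)\longrightarrow s\,L^{-L/2}\max_u\sigma(\langle p_s,x_u\rangle).$$

The limit recognizes the other class only by the absence of $p_s$. The competition is caused by depth. Two towers have correlation $(\kappa_+^L+\kappa_-^L)/2$, and $\kappa_+^2+\kappa_-^2$ is fixed. All splits are equally good when $L=2$, but only the extreme splits are optimal when $L\ge3$.

Theorem 3 also supports the channel pruning suggested in [1]. In a one-pattern network, keeping only the channel of largest norm in each layer changes the output by a positive factor. By compactness, the same pruning applied to $\theta_t$ still separates the classes for all large $t$.

### 3.2 Learning with Empirical Loss

Fix a closed ball containing the images of $\mathcal D$. We measure the distance between distributions of labeled images in this ball by the Prokhorov metric, which metrizes weak convergence.

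**Theorem 4 (Finite Samples and Noisy Data).** Let $\epsilon,\delta>0$. For every sufficiently small $c$ there is $\omega>0$ with the following properties. Run SGD under a $c$-small schedule on any distribution $\nu$ within $\omega$ of $\mathcal D$.

(1) With probability at least $1-\delta$, for all large $t$ we have $\|W_1^{(t)}\Pi\|\le\epsilon$, and a threshold has accuracy 1 on $\mathcal D$.

(2) In the pointwise setting, with the schedule of Theorem 3 and $N$ large, with probability at least $1-\delta$ the iterates eventually stay within $\epsilon$ of the one-pattern networks.

The empirical distribution of a training set qualifies with probability tending to 1 as the set grows. Small bounded noise in all patches and a small rate of label noise are also allowed. In particular, Theorem 4 covers noise in the key patterns, which [1] studied only experimentally.

## 4 Extensions: Nonlinear Layers after the Pooling

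Theorem 1 places all the depth before the global pooling. This cannot be dropped, even for the data of [1]. Let $p_+,p_-,q$ be an orthonormal basis of $\mathbb R^3$, and let the clutter patches be independent and uniform on $\{q,-q\}$. For any $n\ge2$, consider
$$F(x;\theta)=a\,\sigma\Big(\sum_{i=1}^n v_i\max_u\sigma(\langle w_i,x_u\rangle)\Big).$$

**Proposition 2 (Clutter Can Survive).** There are $b>0$ and a nonempty open set of viable starting points with the following property. For every $\delta>0$, if $c$ is small enough, then under any $c$-small schedule we have $\|W_1^{(t)}\Pi\|\ge b$ for all $t$, with probability at least $1-\delta$.

This network detects clutter in the absence of $p_+$, so it needs its clutter filters. The contrast with Theorem 1 is consistent with the observation that fully connected heads impair localization [22].

## 5 Conclusion & Future Work

The key-pattern bias survives any amount of depth before global max pooling, and it can fail with one layer after it. In the pointwise setting, depth also reduces the learned network to a single matched filter.

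Our results are asymptotic, and we give no rates or explicit sample sizes. In Theorem 3, the constant phase at learning rate $\eta$ lasts about $e^{c/\eta}$ steps, where $c$ can be arbitrarily small. We expect polynomially many steps to suffice, but we have not proved this. For acute angles, several key patterns per class, or larger upper kernels, we prove Theorem 1 but do not identify the limit. Windows that mix key patterns with clutter, and the late phase of logistic training, also remain open.

## Appendix

### Notations

Norms are Euclidean or Frobenius unless stated otherwise. A choice of *gates* selects a maximizing argument in every ReLU and every pooling operation. Freezing the gates turns $F(x;\cdot)$ into a polynomial that is linear in each layer. Let $\mathcal G(x;\theta)$ be the finite set of gradients of these polynomials at $\theta$. Every $g\in\mathcal G(x;\theta)$ satisfies $\langle g,\theta\rangle=LF(x;\theta)$.

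For a distribution $\mu$, put $G_\mu=\mathbb E_\mu[yF]$ and
$$\phi_\mu(\theta,e)=\mathbb E_\mu\max_{g\in\mathcal G(x;\theta)}y\langle g,e\rangle,\qquad \mathcal H_\mu(\theta)=\{v:\langle v,e\rangle\le\phi_\mu(\theta,e)\text{ for all }e\}.$$
The set $\mathcal H_\mu(\theta)$ is convex, compact and locally bounded in $\theta$. It contains the mean of $yg$ under any tie-breaking rule.

A *flow* for $\mu$ is an absolutely continuous curve on the sphere satisfying
$$\dot\theta\in\mathcal H_\mu(\theta)-LG_\mu(\theta)\theta\quad\text{almost everywhere.}\tag{1}$$
A point is *critical* if the right side of (1) contains $0$. We omit the subscript when $\mu=\mathcal D$, and write $\mathcal C$ for the set of critical points with $G>0$.

A *run* is a sequence on the sphere of the form
$$\theta_{t+1}=\theta_t+\eta_t\big(v_t-LG_\nu(\theta_t)\theta_t+\zeta_t\big),\qquad v_t\in\mathcal H_\nu(\theta_t).$$
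We place $\theta_t$ at time $\sum_{i<t}\eta_i$ and interpolate linearly. The run is *$\omega$-accurate for $\mu$* if:

- $\nu$ is within $\omega$ of $\mu$;
- $\eta_t\le\omega$ for all $t$;
- $\|\sum_{t\in I}\eta_t\zeta_t\|\le\omega$ for every interval $I$ with $\sum_{t\in I}\eta_t\le1$.

Finally, $A_j^\pm$ is the maximum of $h_j$ over the key windows of class $\pm$, and $M_j$ is its maximum over $\xi$. The $a$-component of every element of $\mathcal H(\theta)$ is the vector $\Gamma$ given by
$$\Gamma_j=\tfrac12\mathbb E_\xi\big[\max(A_j^+,M_j)-\max(A_j^-,M_j)\big].\tag{2}$$

### Proofs for Section 2

Lemmas 1–4 also apply to the network of Section 4.

**Lemma 1.**

(1) If $\nu_i\to\mu$ weakly and $\theta_i\to\theta$, then $\limsup_i\phi_{\nu_i}(\theta_i,e)\le\phi_\mu(\theta,e)$. In particular, $\mathcal H_\mu$ has a closed graph.

(2) Along any absolutely continuous curve, at almost every time, $\dot G_\mu=\langle v,\dot\theta\rangle$ for all $v\in\mathcal H_\mu(\theta)$. Along a flow, $\dot G_\mu=\|\dot\theta\|^2$.

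(3) If $\mu$ has finite support, $G_\mu$ has finitely many critical values.

**Proof.** (1) Gates that are admissible at points converging to $(x,\theta)$ are admissible at $(x,\theta)$. So the integrand defining $\phi$ is bounded and jointly upper semicontinuous. Apply the portmanteau theorem to $\nu_i\otimes\delta_{\theta_i}$.

(2) Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Apply this to the arguments of each maximum, layer by layer. For each $x$, at almost every time, we get $\dot F=\langle g,\dot\theta\rangle$ for all $g\in\mathcal G(x;\theta)$. By Fubini's theorem, $\phi_\mu(\theta,\pm\dot\theta)=\pm\dot G_\mu$ at almost every time. This proves the first claim. The second follows from $\langle\theta,\dot\theta\rangle=0$.

(3) The critical set is semialgebraic. It therefore has finitely many components, each connected by semialgebraic paths [23]. Such paths are absolutely continuous. Along them, (2) gives $\dot G_\mu=LG_\mu\langle\theta,\dot\theta\rangle=0$. ∎

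By (1) and (2), on any compact set without critical points, flows increase $G_\mu$ at a rate bounded away from zero.

**Lemma 2 (Tracking).** Let $\omega_i\to0$. Any sequence of runs on $[0,T]$ that are $\omega_i$-accurate for $\mu$ has a subsequence converging uniformly to a flow for $\mu$.

**Proof.** The accumulated errors tend to zero uniformly, and the remaining increments are uniformly Lipschitz in time. Arzelà–Ascoli gives a Lipschitz limit $\theta(\cdot)$. By Lemma 1(1) and Fatou's lemma, for every $e$ and $\tau<\tau'$,
$$\langle\theta(\tau')-\theta(\tau),e\rangle\le\int_\tau^{\tau'}\big(\phi_\mu(\theta,e)-LG_\mu(\theta)\langle\theta,e\rangle\big).$$
Differentiating for a countable dense set of $e$ gives (1). ∎

Applying Lemma 2 to normalized deterministic ascent shows that a flow exists from every point.

**Lemma 3 (Trapping).** Suppose that $G(\mathcal C)$ is finite, and let $b>\epsilon>0$. There is $\omega>0$ with the following property. Once an $\omega$-accurate run of infinite duration has $G\ge b$, it has $G\ge b-\epsilon$ forever, and it eventually stays within $\epsilon$ of $\mathcal C$.

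**Proof.** (a) Let $[m,m']\subset(0,\infty)$ contain no critical value. Choose $\beta>0$ so small that $[m-\beta,m'+3\beta]$ has the same properties. There is $T$ such that every flow starting with $G\ge m-\beta$ has $G\ge m'+3\beta$ at time $T$.

By Lemma 2, if $\omega$ is small, then on each time interval of length $T$ the value of $G$ along the run is within $\beta/2$ of its value along some flow. Apply this to consecutive intervals. Once the run has $G\ge m$, it has $G\ge m-\beta$ forever, and $G>m'$ from time $T$ later onward.

Taking a noncritical $m=m'\in(b-\epsilon/2,b]$ and $\beta<\epsilon/2$ proves the first claim.

(b) Fix a small $\alpha>0$. Remove the open $\alpha$-neighborhoods of the positive critical values from $[b-\epsilon,\max G]$. Finitely many intervals remain. By (a), the run eventually avoids all of them. Since its steps are small, $G$ eventually stays within $\alpha$ of a single critical value.

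On any later unit time interval, the run is close to a flow with $\int\|\dot\theta\|^2\le3\alpha$. This flow moves at most $\sqrt{3\alpha}$. It also passes through a point where the right side of (1) has an element of norm at most $\sqrt{3\alpha}$. By the closed graph property and compactness, that point is within $\epsilon/2$ of $\mathcal C$ if $\alpha$ is small. Choose $\alpha$, and then $\omega$, small enough. ∎

**Lemma 4 (SGD Is an Accurate Run).** Let $\omega,\delta>0$, and run SGD on a distribution $\nu$ within $\omega$ of $\mu$.

(1) If $c$ is small enough, then under any $c$-small schedule the run is $\omega$-accurate with probability at least $1-\delta$.

(2) If $\nu=\mu$ and the schedule is $c$-small, then almost surely, for every $\omega'>0$, some tail of the run is $\omega'$-accurate.

(3) With a constant step $\eta\to0$, the run is $\omega$-accurate up to any fixed time with probability tending to 1, uniformly in the starting point.

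**Proof.** Expanding the normalization gives
$$\theta_{t+1}=\theta_t+\eta_ty_t\big(g_t-LF(x_t;\theta_t)\theta_t\big)+O(\eta_t^2).$$
Thus $\zeta_t$ is a bounded martingale difference plus $O(\eta_t)$. Put $\bar\eta_t=\sup_{i\ge t}\eta_i$, and apply the maximal Azuma inequality to each coordinate. When $\bar\eta_t$ is small, the probability that some interval starting at $t$ violates the error bound is at most $C\exp(-\omega^2/(C\bar\eta_t))$.

A union bound over $t$ gives (1) and (3). Since $\bar\eta_t\log t\to0$, the Borel–Cantelli lemma gives (2). ∎

**Proof of Proposition 1.** Part (1) follows from Lemma 1(2). For part (2), let $\vartheta_0$ be the initialization before normalization.

(a) *The wide limit.* Fix $\xi$, and regard each channel as a vector indexed by positions in the key and clutter windows. Given the previous layer's channels $f_1,\dots,f_n$, the next pre-activation channels are independent centered Gaussian vectors. Their covariance is a fixed multiple of
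$$\frac1n\sum_{i,j}(T_if_j)(T_if_j)^\top,$$
where the linear map $T_i$ reads kernel position $i$.

By induction and Chebyshev's inequality, these covariances converge in probability. So does the average over channels of any continuous function of at most quadratic growth. Its limit is the expectation under the limiting channel law.

The support of this law contains every channel computable at that layer, at any widths. This is clear for the first layer. In a later layer, the support of the limiting Gaussian is the span of the vectors $T_if$, with $f$ in the previous support. That span contains all computable pre-activations, and ReLU and pooling are continuous.

(b) *The output gradient is large.* By assumption, some computable channel has $A^+\ne A^-$. Replacing its $W_1$ by $W_1(I-\Pi)$ preserves $A^\pm$ and makes $M=0$. Hence, by (a),
$$\Delta_n(\xi)=\frac1n\sum_j\big|\max(A_j^+,M_j)-\max(A_j^-,M_j)\big|$$
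converges in probability to a positive number, for every $\xi$.

The bracket in (2) never changes sign as $\xi$ varies, so $\|\Gamma\|_1/n=\frac12\mathbb E_\xi\Delta_n$. Apply dominated convergence to $\min(\Delta_n,1)$. This gives a constant $c_1>0$ such that $\|\Gamma(\vartheta_0)\|\ge2c_1\sqrt n$ with probability tending to 1.

With probability tending to 1, the operator norm of $W_1$ is $O(\sqrt n)$ and those of the other layers are $O(1)$. Then, on the unit ball around $\vartheta_0$, the vector $\Gamma$ has norm $O(\sqrt n)$ and is $O(\sqrt n)$-Lipschitz. So $\|\Gamma\|\ge c_1\sqrt n$ on a ball $B$ around $\vartheta_0$ whose radius $c_2$ does not depend on $n$.

Given the trunk, $G(\vartheta_0)=\langle a,\Gamma\rangle$ is a centered Gaussian of variance $O(1)$. We may therefore also assume $G(\vartheta_0)\ge-\log n$.

(c) *Every flow becomes positive.* Given a flow $\theta$, put $\vartheta=R\theta$, where $R(0)=\|\vartheta_0\|$ and $\dot R=LG(\theta)R$. By homogeneity, $\dot\vartheta=R^{2-L}w$ for some $w\in\mathcal H(\vartheta)$. While $\vartheta\in B$, we have $\|w\|\ge c_1\sqrt n$, and Lemma 1(2) gives
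$$\frac{d}{d\tau}G(\vartheta)=R^{2-L}\|w\|^2=\|w\|\,\|\dot\vartheta\|.$$
The first equality shows that $\vartheta$ leaves $B$ within a time that does not depend on the flow. The second shows that $G\ge c_1c_2\sqrt n-\log n>0$ when it does. Afterwards $G(\theta)$ cannot decrease. ∎

### Proofs for Section 3

Let $\mathcal D^\circ$ be the distribution obtained from $\mathcal D$ by setting the clutter to zero.

**Lemma 5.** Every $\theta\in\mathcal C$ satisfies $W_1\Pi=0$ and is critical for $\mathcal D^\circ$. Consequently, $G(\mathcal C)$ is finite and $\mathcal C$ is compact.

**Proof.** Put $\lambda=LG(\theta)>0$, so that $\lambda\theta\in\mathcal H(\theta)$. Then $\lambda a_j=\Gamma_j$, and (2) gives
$$a_j>0\Rightarrow A_j^+>A_j^-,\qquad a_j<0\Rightarrow A_j^+<A_j^-.\tag{3}$$
Let $e=(W_1\Pi,0,\dots,0)$. Fix $\xi$, and choose any gates for the positive and the negative image with this clutter. Call the resulting gradients $g^\pm$. Let $\chi_j^\pm\in\{0,1\}$ indicate that channel $j$ selects a clutter window.

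The matrix $W_1\Pi$ vanishes on key patches and agrees with $W_1$ on clutter patches. The frozen network is linear in $W_1$, so
$$\langle g^\pm,e\rangle=\sum_ja_jM_j\chi_j^\pm.\tag{4}$$
If $a_j>0$ and $\chi_j^+=1$, then $M_j\ge A_j^+>A_j^-$ by (3), which forces $\chi_j^-=1$. Likewise, if $a_j<0$ and $\chi_j^-=1$, then $\chi_j^+=1$. Since $M_j\ge0$, we obtain $\langle g^+-g^-,e\rangle\le0$ for all gates. Averaging over $\xi$ gives
$$\lambda\|W_1\Pi\|^2=\langle\lambda\theta,e\rangle\le\phi(\theta,e)\le0.$$

Now let $P$ act on parameters by replacing $W_1$ with $W_1(I-\Pi)$. Since $P\theta=\theta$, setting the clutter to zero changes no activation, and it replaces each gradient $g$ by $Pg$. Hence, for every direction $e'$,
$$\phi_{\mathcal D^\circ}(\theta,e')=\phi(\theta,Pe')\ge\lambda\langle\theta,e'\rangle.$$
So $\theta$ is critical for $\mathcal D^\circ$, with the same value. Apply Lemma 1(3). ∎

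**Proof of Theorem 1 and Theorem 4(1).** Let $T$ be the time in the definition of viability. There are $b,\omega>0$ such that every $\omega$-accurate run from $\theta_0$ has $G\ge b$ at time $T$. Otherwise Lemma 2 would give a flow from $\theta_0$ with $G\le0$ at that time.

By Lemmas 3, 4(1) and 5, if $c$ and $\omega$ are small, then with probability at least $1-\delta$ the run has $G\ge b/2$ from time $T$ on. It also eventually stays in any prescribed neighborhood of $\mathcal C$.

When $\nu=\mathcal D$, apply Lemma 3 to the tails given by Lemma 4(2). This yields $\operatorname{dist}(\theta_t,\mathcal C)\to0$. Since $G(\mathcal C)$ is finite and the steps vanish, $G(\theta_t)$ converges.

At a point of $\mathcal C$ we have $W_1\Pi=0$ and $W_1\ne0$. The output then depends only on the label, and its two values differ by $2G$. The conclusions follow from the compactness of $\mathcal C$ and the continuity of $F$. ∎

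**Proof of Theorem 2.** Let $\theta\in\mathcal C$, and put $\lambda=LG(\theta)$ and $W_L=a^\top$.

(a) *The critical point equations.* By Lemma 5 we may set the clutter to zero. A channel can select a zero window only if its key activation is zero. This gives the same gradient as closing its last ReLU on the key window. Therefore
$$2\lambda\theta\in\operatorname{conv}\mathcal G(p_+;\theta)-\operatorname{conv}\mathcal G(p_-;\theta).$$
Let the two columns of $H_\ell$ be the activations of layer $\ell$ on $p_+$ and $p_-$, with $H_0=(p_+,p_-)$. Then
$$W_\ell=B_\ell H_{\ell-1}^\top,\qquad B_L=(1,-1)/(2\lambda).$$
Column $s$ of $B_\ell$ is $s/(2\lambda)$ times the back-propagated signal on $p_s$, averaged over the gates in the convex combination.

Define the $2\times2$ matrices $K_\ell=H_\ell^\top H_\ell$ and $S_\ell=B_\ell^\top B_\ell$. For a hidden channel of layer $\ell$, let $z\in\mathbb R^2$ be its pre-activations, let $h=\sigma(z)$, and let $b$ be its row of $B_\ell$. Since $W_{\ell+1}^\top B_{\ell+1}=H_\ell S_{\ell+1}$,
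$$z=K_{\ell-1}b,\qquad b_s=(S_{\ell+1}h)_s\ \text{ if }z_s>0,\qquad b_s=0\ \text{ if }z_s<0.\tag{5}$$

Call the channel *void*, *pure* or *mixed* if $h$ has zero, one or two positive entries. A pure channel has *type* $s$ if $h_s>0$. The outgoing weights of a channel are $B_{\ell+1}h$. For a void channel they vanish, so $b$ and the incoming weights vanish too.

For $\ell\ge2$, every channel has $z=h$. Indeed, suppose $z_s>0>z_{-s}$. Then (5) gives $b_{-s}=0$ and $b_s>0$. Hence $z_{-s}=(K_{\ell-1})_{+-}b_s\ge0$, a contradiction.

(b) *No channel is mixed.* Suppose otherwise, and let $j$ be the first layer with a mixed channel. Then $K=K_{j-1}$ has $K_{+-}\le0$. It is also invertible: some linear form is positive on both inputs of layer $j$, so linear dependence would force $K_{+-}>0$.

Call a hidden layer *tangled* if it has a mixed channel and $H_\ell$ has rank two. For such a layer, $K_\ell^{-1}$ has positive diagonal and negative off-diagonal entries. Let $m\ge j$ be the first layer that is not tangled. There are two cases.

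- *Case I:* $m=L$, or layer $m$ has a mixed channel and rank one. Every hidden channel from layer $m$ upward is then mixed or void, so the two backward passes agree. The columns of $B_m$ are therefore opposite. They are nonzero because $G>0$.
- *Case II:* layer $m$ is hidden and has no mixed channel. Then $K_m$ is diagonal and nonzero.

We have $m>j$. Otherwise Case I would apply, and a mixed channel would have $z$ proportional to $K(1,-1)^\top$, whose entries have opposite signs.

Let $j<\ell<m$, and put $Q=S_{\ell+1}-K_{\ell-1}^{-1}$. By (5), a mixed channel gives $Qh=0$, and a pure channel of type $s$ gives $Q_{ss}=0$. A tangled layer has either two linearly independent mixed channels, or a mixed channel and a pure one. In both situations the symmetric matrix $Q$ is zero. Thus
$$S_{\ell+1}=K_{\ell-1}^{-1}\qquad(j<\ell<m).\tag{6}$$

We claim that $(S_{j+1})_{+-}<0$. In Case I, $S_m$ is singular and has a negative off-diagonal entry. By (6), $m=j+1$, and the claim follows.

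In Case II, put $J_\ell=K_{\ell-1}^{-1}K_\ell$ for $j<\ell\le m$. Since $B_\ell=H_\ell K_{\ell-1}^{-1}$, we have $S_\ell=J_\ell K_{\ell-1}^{-1}$. By (6), $J_{\ell+1}=S_{\ell+1}K_\ell=J_\ell$ for $j<\ell<m$. Hence
$$S_{j+1}=K_{m-1}^{-1}K_mK_j^{-1}.$$
Layers $m-1$ and $j$ are tangled, and $K_m$ is diagonal, nonnegative and nonzero. So the off-diagonal entry of this product is negative, as claimed.

Finally, put $Q=S_{j+1}-K^{-1}$. Then $Q_{+-}<0$. A mixed channel of layer $j$ gives $Qh=0$ with $h$ positive, so $Q$ has a positive diagonal. Therefore
$$(S_{j+1})_{ss}>(K^{-1})_{ss}\ge1/K_{ss}.$$
By (5), a pure channel of type $s$ would make $(S_{j+1})_{ss}$ equal to $(K^{-1})_{ss}$ if $z_{-s}=0$, and to $1/K_{ss}$ if $z_{-s}<0$. So layer $j$ has no pure channel. All rows of $H_j$ then lie in the line $\ker Q$. This contradicts the fact that layer $j$ is tangled.

(c) *The weights form towers.* By (b), the columns $h_\ell^\pm$ of $H_\ell$ have disjoint supports for $\ell\ge1$. For $2\le\ell<L$, the rows of $W_\ell$ lie in the span of $h_{\ell-1}^\pm$, and $W_\ell h_{\ell-1}^s=h_\ell^s$. Hence
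$$W_\ell=\sum_s\frac{h_\ell^s(h_{\ell-1}^s)^\top}{\|h_{\ell-1}^s\|^2},\qquad a=\frac{h_{L-1}^+-h_{L-1}^-}{2\lambda},\tag{7}$$
where terms with $h_{\ell-1}^s=0$ are omitted.

Consider a first-layer channel of type $s$. By (7), every nonzero path from it to the output has sign $s$, so $b_s\ge0\ge b_{-s}$. If $b_{-s}<0$, then $z_{-s}=\rho b_s+b_{-s}<0$, which contradicts (5). So its filter is $h_sp_s$.

By (5), each channel has $b^\top K_{\ell-1}b=b^\top z=h^\top S_{\ell+1}h$. That is, its incoming and outgoing weights have equal norms, as in [12]. Summing over the channels of type $s$ shows that the type-$s$ blocks of all layers have the same norm $\kappa_s$.

Now (7) gives $2\lambda\kappa_s=\kappa_s^{L-1}$. Since $L\ge3$, the nonzero $\kappa_s$ are equal. Together with $L(\kappa_+^2+\kappa_-^2)=1$, this shows that $\theta$ is a one-pattern or a two-pattern network.

A flow from a global maximizer is constant by Lemma 1(2), so every maximizer is critical. This proves (1). Part (2) follows from $\operatorname{dist}(\theta_t,\mathcal C)\to0$. ∎

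For Theorem 3, let $\mathcal D^\varepsilon$ be $\mathcal D$ with the label probabilities changed to $\mathbb P(y=\pm1)=(1\pm\varepsilon)/2$.

**Lemma 6 (Two-Pattern Networks Are Unstable).** For every two-pattern network $\theta^*$ there is $T$ with the following property. For all sufficiently small $\varepsilon>0$, every flow for $\mathcal D^\varepsilon$ from $\theta^*$ has $G(\theta(T))>G_2$.

**Proof.** Write $\theta^*=\theta^++\theta^-$ as the sum of its towers, and put
$$e=\theta^+-\theta^-,\qquad E=\theta-\theta^*,\qquad \Psi=\langle\theta,e\rangle=\langle E,e\rangle,\qquad\lambda=LG_2=L\kappa^L=\tfrac12\kappa^{L-2}.$$
Constants $C$ may depend on $\theta^*$, but not on $T$ or $\varepsilon$. Suppose that $G(\theta(T))\le G_2$. We show that $\Psi$ grows at most linearly in time and at least exponentially.

(a) *The flow moves slowly.* We have $G_{\mathcal D^\varepsilon}=G+\varepsilon\,\mathbb E_{\mathcal D}F$, and $\mathbb E_{\mathcal D}F$ is Lipschitz on the sphere. By Cauchy–Schwarz and Lemma 1(2),
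$$\frac1T\Big(\int_0^T\|\dot\theta\|\Big)^2\le\int_0^T\|\dot\theta\|^2\le C\varepsilon\|E(T)\|\le C\varepsilon\int_0^T\|\dot\theta\|.$$
Therefore
$$\sup_{[0,T]}\|E\|\le\int_0^T\|\dot\theta\|\le C\varepsilon T.\tag{8}$$

(b) *Expansion of one gradient.* Fix a sample $(x,y)$, a point $\theta$ near $\theta^*$, and admissible gates with gradient $g$. A *path* consists of a window $u$ and one channel $i_\ell$ in each hidden layer. Its value is the product of the $L$ factors
$$(W_1x_u)_{i_1},\quad (W_2)_{i_2i_1},\quad\dots,\quad a_{i_{L-1}}.$$
The path is *open* if all its ReLUs are on and its last channel selects window $u$. Then $g$ is the gradient of the total value of the open paths.

Call a factor *small* if it vanishes at $\theta^*$. A small factor is $O(\|E\|)$ and has zero derivative along $e$. So paths with two or more small factors contribute $O(\|E\|^2)$ to $\langle g,e\rangle$. These include all paths through a channel that lies in neither tower.

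Near $\theta^*$, the last channels of the $y$-tower select the key window. If $\rho<0$, the first channels of the other tower are off on the key window. The remaining open paths are therefore of three kinds.

*Paths on the key window that stay in the $y$-tower.* All of these are open. Let $f_y$ be $y$ times their total value. This is a homogeneous polynomial of degree $L$ in the weights of that tower, with $f_y(\theta^*)=\kappa^L$ and $\nabla f_y(\theta^*)=2\lambda\theta^y$. By Euler's identity, their contribution to $y\langle g,e\rangle$ is
$$y\langle\nabla f_y(\theta),\theta^*\rangle=y\big(Lf_y(\theta)-\langle\nabla f_y(\theta),E\rangle\big)=y\big(\lambda+2\lambda(L-1)\langle\theta^y,E\rangle\big)+O(\|E\|^2).$$

*Paths on the key window with exactly one small factor.* Such a path either crosses once from the $y$-tower to the other tower, or, if $\rho=0$, stays in the other tower. In both cases it ends at an output weight with $ya_i<0$. If $Y$ of these paths are open, they contribute at least $-C\|E\|Y$.

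To bound $Y$, let $e'$ be the direction that equals 1 on every weight joining the two towers. If $\rho=0$, let $e'$ also equal $p_{-s}$ on each first-layer filter of the $s$-tower. Let it be zero elsewhere, so that $\langle\theta^*,e'\rangle=0$.

Each of the $Y$ paths contributes at most $-1/C$ to $y\langle g,e'\rangle$. Paths with two or more small factors contribute $O(\|E\|)$, and all other open paths contribute zero. Thus $y\langle g,e'\rangle\le-Y/C+C\|E\|$. So, for a fixed constant $C_1$, the $Y$ paths contribute to $y\langle g,e\rangle$ at least
$$C_1\|E\|\,y\langle g,e'\rangle-C\|E\|^2.$$

*Paths on clutter windows that stay in the other tower.* Put $e''=(W_1\Pi,0,\dots,0)$, so that $\|e''\|\le\|E\|$. Put $X=-y\langle g,e''\rangle$, which is $-y$ times the total value of all open clutter paths.

By (4), $X=-y\sum_ia_iM_i\chi_i$. Channels in the $y$-tower contribute zero to this sum. Channels in the other tower contribute nonnegative terms, and the rest contribute $O(\|E\|^2)$. Hence $|X|\le X+C\|E\|^2$.

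Along $e$, each path of this third kind has derivative $-y(L-1)$ times its value, up to $O(\|E\|^2)$. These paths therefore contribute
$$y(L-1)X+O(\|E\|^2)\ \ge\ (L-1)\,y\langle g,e''\rangle-C\|E\|^2.$$

Adding the three contributions gives, for every sample and all admissible gates,
$$y\big\langle g,\ e-C_1\|E\|e'-(L-1)e''\big\rangle\ \ge\ y\big(\lambda+2\lambda(L-1)\langle\theta^y,E\rangle\big)-C\|E\|^2.\tag{9}$$

(c) *Exponential growth.* Along the flow, $v=\dot\theta+LG_{\mathcal D^\varepsilon}(\theta)\theta$ belongs to $\mathcal H_{\mathcal D^\varepsilon}(\theta)$. Since $e'$ and $e''$ are orthogonal to $\theta^*$, both $\|E\|\,|\langle v,e'\rangle|$ and $|\langle v,e''\rangle|$ are at most $C\|E\|(\|\dot\theta\|+\|E\|)$. Averaging (9) over $\mathcal D^\varepsilon$ yields
$$\langle v,e\rangle\ge\lambda\varepsilon+\lambda(L-1)\Psi-C\|E\|\big(\|\dot\theta\|+\|E\|+\varepsilon\big).$$
Also $LG_{\mathcal D^\varepsilon}(\theta)=\lambda+O(\|E\|+\varepsilon)$. Hence
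$$\dot\Psi\ge\lambda\varepsilon+\lambda(L-2)\Psi-C\|E\|\big(\|\dot\theta\|+\|E\|+\varepsilon\big).$$
Integrate from $\Psi(0)=0$ and use (8). For a constant $C_T$ depending on $T$,
$$C\varepsilon T\ \ge\ \Psi(T)\ \ge\ \varepsilon\,\frac{e^{\lambda(L-2)T}-1}{L-2}-C_T\varepsilon^2.$$
Since $L\ge3$, this is false if we take $T$ large and then $\varepsilon$ small. ∎

**Proof of Theorem 3 and Theorem 4(2).** We train on $\nu$, which equals $\mathcal D$ for Theorem 3.

(a) *It suffices to cross one level.* Put $\bar G=(G_1+G_2)/2$. By the proof of Theorem 1 and Lemma 3, there is $b>0$ such that, for small $c$ and $\omega$, the following hold with probability at least $1-\delta/2$.

- After a fixed initial time, the run always has $G\ge b$.
- If it ever reaches $G\ge\bar G$, it stays above $(\bar G+G_2)/2$.
- It eventually stays in a prescribed neighborhood of $\mathcal C$, and converges to $\mathcal C$ if $\nu=\mathcal D$.

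Fix such a $c$, and put $\eta=c/\log(N+3)$. By Theorem 2, it remains to show that the run reaches $\bar G$.

(b) *Leaving a two-pattern network.* For each two-pattern network $\theta^*$, take $T$ and $\varepsilon\le1/2$ as in Lemma 6, with $3\varepsilon(T+1)\le c/2$. By Lemma 2, there are an open neighborhood $U$ of $\theta^*$ and $\beta>0$ such that every sufficiently accurate run for $\mathcal D^\varepsilon$ from $U$ has $G\ge G_2+\beta$ after $\lceil T/\eta\rceil$ steps.

Let $\nu^\varepsilon$ have density proportional to $1+\varepsilon y$ with respect to $\nu$. It tends to $\mathcal D^\varepsilon$ as $\nu\to\mathcal D$. By Lemma 4(3), if $\omega$ and $\eta$ are small, SGD on $\nu^\varepsilon$ from $U$ reaches $G_2+\beta$ with probability at least $1/2$.

We have $d\nu/d\nu^\varepsilon\ge(1-\varepsilon)/(1+\varepsilon)\ge e^{-3\varepsilon}$. So the same event under the actual distribution $\nu$ has probability at least
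$$\tfrac12e^{-3\varepsilon(T+1)/\eta}\ \ge\ \tfrac12e^{-c/(2\eta)}=\tfrac12(N+3)^{-1/2}.$$
The two-pattern networks form a compact set. Cover it by finitely many such neighborhoods, with union $\mathcal U$, and take a common $\beta<\bar G-G_2$.

(c) *Repeated attempts.* By Theorem 2, the compact sets
$$\{b\le G\le G_2+\beta\}\setminus\mathcal U\qquad\text{and}\qquad\{G_2+\beta\le G\le\bar G\}$$
contain no critical point. Hence every flow from $\{G\ge b\}$ enters $\mathcal U\cup\{G>G_2+\beta\}$ in bounded time. Likewise, every flow from $\{G\ge G_2+\beta\}$ enters $\{G>\bar G\}$ in bounded time. By Lemmas 2 and 4(3), SGD does each of these with probability at least $1/2$ when $\omega$ and $\eta$ are small.

Combine these two stages with (b). There is $T'$, independent of $N$, such that from any point with $G\ge b$, and given any past, SGD reaches $\bar G$ within $T'/\eta$ steps with probability at least $\frac18(N+3)^{-1/2}$.

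The constant phase contains at least $N\eta/(2T')$ disjoint attempts when $N$ is large. The probability that the event in (a) holds and all these attempts fail is at most
$$\exp\Big(-\frac{cN}{16\,T'\sqrt{N+3}\,\log(N+3)}\Big).$$
This is below $\delta/2$ for large $N$, which proves Theorem 3(1) and Theorem 4(2).

Finally, the one-pattern networks of the two signs form disjoint compact sets, and the steps tend to zero. So when $\nu=\mathcal D$, the run approaches only one of these sets. Every network in it computes $sL^{-L/2}\max_u\sigma(\langle p_s,x_u\rangle)$. This proves Theorem 3(2). ∎

### Proofs for Section 4

**Proof of Proposition 2.** Take $w_1=p_+$, $w_2=q$, $v=(-1,1,0,\dots,0)$ and $a=-1$, with the other filters zero. Then $F=0$ on positive images. On a negative image, $F=-1$ if the image contains $q$, and $F=0$ otherwise. Hence $G>0$.

Subtract a small positive multiple of $p_-$ from every filter, and normalize. For some $b>0$, we obtain a nonempty open set on which
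$$G>b,\qquad a<0,\qquad\langle w_i,p_-\rangle<0\ \text{ for all }i.$$
The data have finite support. By Lemmas 1(3), 3 and 4(1), if $c$ is small, then $G(\theta_t)\ge b/2$ for all $t$ with probability at least $1-\delta$.

On this event $|a|\ge G\ge b/2$, so small steps cannot change the sign of $a$. No filter is active on $p_-$, and all other patches are orthogonal to $p_-$. The inequalities $\langle w_i,p_-\rangle<0$ are therefore preserved as well.

Thus $F\le0$ on all images, and $|F|\le\|W_1q\|=\|W_1\Pi\|$ on negative images. It follows that $b/2\le G\le\frac12\|W_1\Pi\|$ at every step. ∎
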